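\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Worst-Case Conservatism of Convex Restriction\\ for Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the robustness margin of a system of quadratic equations can be certified by convex restriction in the worst case.
We consider systems in $n$ variables whose true margin is at least $3/16$ by a contraction argument, and restrictions that use the Jacobian fixed point form, quadratic basis functions or quadratic envelopes, and no auxiliary implicit variables.
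If each basis function depends on at most $k\leq n$ transformed variables, the best margin that can be guaranteed is $\Theta(\sqrt{k+\log n}/n^{3/2})$.
Representations of polynomial size attain this margin. On a random dense system, no choice of the polytope, the basis functions or the nominal point exceeds it.
On the same system, a self-mapping polytope with $N$ facets inside the constraint set certifies a margin of at most $O(\log N/n)$, even with an arbitrary preconditioner and exact treatment of the nonlinearity.
\end{abstract}

\section{Introduction}
A sufficient condition for feasibility is useful to the extent that it accepts points that are in fact feasible.
This paper quantifies the conservatism of convex restriction, which was introduced in \cite{Lee2018} and extended to robust optimization by Lee, Turitsyn and Slotine \cite{LTS}. We apply it to the constraints
\begin{equation}
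\begin{aligned}
f(x,u,w)&=x-Q(x,x)-u-w=0,\\
h(x)&=\|x\|^2-\tfrac1{16}\leq0,
\end{aligned}
\label{eqn:system}
\end{equation}
where $x,u,w\in\R^n$ are the implicit, explicit and uncertain variables. The map $Q$ belongs to the class $\mathcal{Q}_n$ of symmetric bilinear maps $\R^n\times\R^n\to\R^n$ with $\|Q(x,y)\|\leq\|x\|\|y\|$ in the Euclidean norm. We say that $u$ has margin $\gamma$ if \eqref{eqn:system} has a solution $x$ for every $\|w\|\leq\gamma$.

These systems are well behaved in every dimension. If $\|u+w\|\leq3/16$, then $x\mapsto Q(x,x)+u+w$ maps the ball of radius $1/4$ into itself with Lipschitz constant $1/2$. Hence $u=0$ has margin $3/16$, and the feasible solution is unique. For the scalar equation $x=x^2+w$, convex restriction certifies all of this margin. The question is how much it can certify when $n$ is large.

The answer depends on how the equations are represented. The user selects the facets of a polytope, a set of basis functions and their envelopes. The largest number of variables in a basis function is called the degree of sparsity. A trade-off between this degree and conservatism was pointed out in \cite[Example 3]{LTS} and illustrated numerically for one family of representations. To our knowledge, no bound that holds for all representations has been available.

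We determine the worst-case trade-off on $\mathcal{Q}_n$ up to constant factors. We keep $x$ as the only implicit variable and use the Jacobian fixed point form prescribed in \cite{LTS}. We also assume that each basis function is quadratic, or is twice continuously differentiable with quadratic envelopes (Condition \ref{cond:quadratic}). The best margin that can be guaranteed with degree of sparsity $k\leq n$ is then
\begin{equation}
\Theta\!\left(\frac{\sqrt{k+\log n}}{n^{3/2}}\right).
\label{eqn:law}
\end{equation}
The upper bound allows any number of facets and basis functions, chosen with full knowledge of $Q$. Thus sparse representations lose a factor of order $n^{3/2}/\sqrt{\log n}$ in the worst case, and raising the degree of sparsity from $1$ to $\log n$ recovers only a constant.

The rest of the paper is arranged as follows.
Section \ref{sec:prelim} recalls convex restriction and the classical results that we use.
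Section \ref{sec:construct} gives (a) representations that attain \eqref{eqn:law}, and (b) the guarantee for $k=1$ when the ball is replaced by any symmetric convex self-mapping set.
Section \ref{sec:limit} proves (c) the matching limit, and (d) its consequence for sequential convex restriction.
Section \ref{sec:polytope} drops the assumptions on the envelopes and on the Jacobian, and shows that (e) a self-mapping polytope with $N$ facets inside the constraint set certifies at most $O(\log N/n)$ in the worst case.
Section \ref{sec:conclusion} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n$ is larger than a suitable absolute constant, and $\lesssim$ denotes an inequality up to a positive absolute constant factor. The Euclidean unit ball of $\R^k$ is $\B^k$, and $\B=\B^n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_T$ is the norm with unit ball $T$. We regard $Q$ as an $n\times n\times n$ tensor whose first index is the output. For $a\in\R^n$, the symmetric matrix $Q_a$ is defined by $x^TQ_ay=a^TQ(x,y)$. If $Q\in\mathcal{Q}_n$ and $\|a\|=1$, then $\|Q_a\|\leq1$ and $\|Q_a\|_F\leq\sqrt n$.

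\subsection{Representations and Certified Margins}\label{subsec:rep}
Following \cite{LTS}, write
\begin{equation}
x-Q(x,x)-u=M\psi(z,u),\qquad h(x)=L\psi(z,u),\qquad z=Cx,
\label{eqn:rep}
\end{equation}
where $C\in\R^{q\times n}$ has rank $n$ and rows $c_j^T$, and $\psi$ is a vector of $p$ continuous basis functions. The function $\psi_i$ depends on the coordinates of $z$ in a set $\mathcal{I}_i$, and the degree of sparsity is $|\mathcal{I}|=\max_i|\mathcal{I}_i|$.

Fix a nominal point $(x^{(0)},u^{(0)})$ that satisfies \eqref{eqn:system} with $w=0$. Let $\Lambda$ be the Jacobian of $\psi$ with respect to $z$ at this point, and let $g=\psi-\Lambda z$. For $Q\in\mathcal{Q}_n$, the matrix
\[
J=M\Lambda C=I-2Q(x^{(0)},\cdot)
\]
has its singular values in $[1/2,3/2]$. If $m_i$ is the $i$th column of $-J^{-1}M$, the equality constraint takes the fixed point form
\[
x=\sum_i m_i\,g_i(Cx,u)+J^{-1}w.
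\]

Each $g_i$ lies between two envelopes, a concave function $g_i^\ell$ and a convex function $g_i^u$. A \emph{representation} consists of all these choices. Given $u$ and a box $\underline z\leq z\leq\overline z$, vertex tracking evaluates the maximum $\overline g_i$ of $g_i^u$ and the minimum $\underline g_i$ of $g_i^\ell$ over the box. The bounds $\overline\psi$ and $\underline\psi$ are defined in the same way. Let $K_{ji}=c_j^Tm_i$, and let the superscripts $+$ and $-$ denote the entrywise maximum and minimum with zero. The convex restriction for additive uncertainty \cite[Corollary 2]{LTS} requires, for $j=1,\ldots,q$,
\begin{subequations}\label{eqn:cvxrs}
\begin{align}
K_j^+\overline g+K_j^-\underline g+\gamma\|J^{-T}c_j\|&\leq\overline z_j,\label{eqn:up}\\
K_j^+\underline g+K_j^-\overline g-\gamma\|J^{-T}c_j\|&\geq\underline z_j,\label{eqn:low}\\
L^+\overline\psi+L^-\underline\psi&\leq0.\label{eqn:ineq}
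\end{align}
\end{subequations}
The representation \emph{certifies margin $\gamma$ at $u$} if some box satisfies \eqref{eqn:cvxrs}. In that case the polytope $\mathcal{P}=\{x\mid\underline z\leq Cx\leq\overline z\}$ is self-mapping for all $\|w\|\leq\gamma$, and \eqref{eqn:ineq} gives $\mathcal{P}\subseteq\frac14\B$.

\begin{condition}\label{cond:quadratic}
For each $i$, at least one of the following holds:
\begin{enumerate}[(i)]
\item $\psi_i$ is a polynomial of degree at most two, with arbitrary envelopes, or
\item $\psi_i$ is twice continuously differentiable near the nominal point, and $g_i^u$ and $g_i^\ell$ are polynomials of degree at most two that agree with $g_i$ at that point.
\end{enumerate}
\end{condition}

Case (ii) is the construction of envelopes from Taylor series in \cite{LTS}, which makes the restriction a system of convex quadratic inequalities.

\subsection{Factorization and Position Theorems}
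We use the following published results.
\begin{enumerate}[(F1)]
\item (Grothendieck; see \cite{Pisier}) If $|\xi^TA\xi'|\leq1$ whenever $\|\xi\|_\infty,\|\xi'\|_\infty\leq1$, then $A=2\diag(\alpha)\,U\diag(\alpha')$ with $\|\alpha\|,\|\alpha'\|,\|U\|\leq1$.
\item (John; see \cite{Ball}) If $\B$ is the ellipsoid of least volume containing a symmetric convex body $\mathcal{K}$, then $\B\subseteq\sqrt n\,\mathcal{K}$, and $\sum_j\mu_jv_jv_j^T=I$ for some unit vectors $v_j\in\mathcal{K}$ and weights $\mu_j>0$.
\item (Batson, Spielman and Srivastava \cite{BSS}) In such a decomposition of the identity, one can keep at most $4n$ vectors and change their weights so that $I\preceq\sum_j\mu_jv_jv_j^T\preceq9I$.
\item (Talagrand \cite{Talagrand}, Lewis \cite{Lewis}) If $(\R^n,\nu)$ is isometric to a subspace of $L_1$, there are $O(n\log n)$ vectors $b_l$ with $\sum_l|c^Tb_l|\leq\nu(c)\leq2\sum_l|c^Tb_l|$ for all $c$. They can be written as $b_l=\lambda_lSv_l'$, where $S$ is positive definite, $\|v_l'\|=1$, $\lambda_l>0$ and $\sum_l\lambda_lv_l'v_l'^T=I$.
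\end{enumerate}

\subsection{Gaussian Estimates}
The Gaussian width of a bounded set is $\gw(T)=\mathbf{E}\sup_{y\in T}\langle\xi,y\rangle$, where $\xi$ is standard Gaussian. It is unchanged by taking the convex hull. We write $T_1\otimes T_2=\{y_1\otimes y_2\mid y_1\in T_1,\,y_2\in T_2\}$. The following facts can be found in \cite{DS,Vershynin}.
\begin{enumerate}[(G1)]
\item A set of $N$ points in a Euclidean unit ball has width at most $\sqrt{2\log N}$.
\item (Sudakov--Fernique) If $\|y-y'\|\leq\|\varphi(y)-\varphi(y')\|$ for all $y,y'\in T$, then $\gw(T)\leq\gw(\varphi(T))$.
\item (Chevet) For subsets of Euclidean unit balls, $\gw(T_1\otimes T_2)\lesssim\gw(T_1)+\gw(T_2)$.
\item A $\rho$-Lipschitz function of $\xi$ exceeds its mean by $\tau$ or more with probability at most $e^{-\tau^2/(2\rho^2)}$.
\end{enumerate}
We also use that a subset of the unit ball of a $d$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2/\varepsilon)^d$ points.

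\section{Sparse Representations of Quadratic Equations}\label{sec:construct}
In this section the nominal point is the origin and $u=0$, so $J=I$. The constant function and the coordinates of $z$ and $u$ are always included in the basis. They contribute nothing to \eqref{eqn:up} and \eqref{eqn:low}.

\begin{example}{(Monomial Basis)}\label{ex:monomial}
Take $C=I$ and the basis functions $x_jx_l$ with envelopes $\pm(x_j^2+x_l^2)/2$. For $Q\in\mathcal{Q}_n$, the absolute values of the quadratic coefficients in each equation sum to at most $n^{3/2}$. The box $[-r,r]^n$ therefore satisfies \eqref{eqn:up} and \eqref{eqn:low} if $n^{3/2}r^2+\gamma\leq r$. Choosing $r=1/(2n^{3/2})$ certifies $\gamma=1/(4n^{3/2})$.
\end{example}

We improve on this example in two ways, first by adding facets and then by grouping variables.

\subsection{Squares of Linear Forms}
Let $\ell$ be the largest integer with $\ell\,5^\ell\leq n$, so that $\ell\gtrsim\log n$. Define the norm
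\[
|c|_*=\|c\|_1+\sqrt\ell\,\|c\|.
\]
On a facet with normal $c$, the first term will pay for the nonlinearity and the second for the uncertainty. The following decomposition adapts Lupanov's method of grouping the rows of a matrix by their pattern in a short block of columns \cite{Lupanov}.

\begin{lemma}\label{lemma:squares}
Every quadratic form can be written as $x^TAx=\sum_j\lambda_j(c_j^Tx)^2$ with at most $4n^2$ terms, where $|c_j|_*\leq1$ and $\sum_j|\lambda_j|\leq24n\|A\|_F$.
\end{lemma}
\begin{proof}
Divide the columns into at most $2n/\ell$ blocks of size at most $\ell$. Let $A_I$ be $A$ with the columns outside the block $I$ set to zero. Choose a $1/2$-net $\mathcal{N}_I$ of the unit sphere of $\R^I$ with at most $5^\ell$ points. By successive approximation, every $y\in\R^I$ is a combination of net points whose coefficients have absolute sum at most $2\|y\|$. Applying this to each row gives $A_I=\sum_{v\in\mathcal{N}_I}a_vv^T$ with
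\[
\sum_v\|a_v\|_1\leq2\sqrt n\,\|A_I\|_F,\qquad\sum_v\|a_v\|^2\leq4\|A_I\|_F^2.
\]
Since $\ell\,5^\ell\leq n$, the Cauchy--Schwarz inequality yields $\sum_v|a_v|_*\leq4\sqrt n\,\|A_I\|_F$. Also $|v|_*\leq2\sqrt\ell$, and so
\[
\sum_I\sum_v|a_v|_*|v|_*\leq8\sqrt{n\ell}\sum_I\|A_I\|_F\leq12n\|A\|_F.
\]
Normalize each nonzero $a_v$ and each $v$ in the norm $|\cdot|_*$, and apply the identity $\alpha\beta=(\frac{\alpha+\beta}2)^2-(\frac{\alpha-\beta}2)^2$ to the product of the two linear forms.
\end{proof}

\begin{lemma}\label{lemma:log}
Let $Q$ be symmetric and bilinear with $\|Q_{e_a}\|_F\leq2\sqrt n$ for $a=1,\ldots,n$. There is a representation with $|\mathcal{I}|=1$ and $p,q=O(n^3)$ that certifies $\gamma=\sqrt\ell/(48n^{3/2})$ with $\mathcal{P}\subseteq\B/(4\sqrt n)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemma:squares} to each $Q_{e_a}$. Let the rows of $C$ be $e_1,\ldots,e_n$ and all the resulting vectors. Use the basis functions $z_j^2$ with envelopes $0$ and $z_j^2$. Set $r=1/(48n^{3/2})$ and $\overline z_j=-\underline z_j=r|c_j|_*$.

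A square that appears in equation $a$ has $m_i=\lambda_ie_a$, $\underline g_i=0$ and $\overline g_i\leq r^2$. Hence the left sides of \eqref{eqn:up} and \eqref{eqn:low} have absolute value at most
\[
48n^{3/2}r^2\|c_j\|_1+\gamma\|c_j\|=r|c_j|_*.
\]
Represent $h$ by the first $n$ squares. Their upper bounds sum to $nr^2(1+\sqrt\ell)^2\leq1/(16n)$, which gives \eqref{eqn:ineq} and the bound on $\mathcal{P}$.
\end{proof}

\subsection{Blocks of Variables}
\begin{lemma}\label{lemma:blocks}
Let $Q\in\mathcal{Q}_n$ and $\log n\leq k\leq n$. There is a representation with $|\mathcal{I}|\leq k$, $q=n$ and $p=O(n^3)$ that certifies $\gamma\gtrsim\sqrt k/n^{3/2}$.
\end{lemma}
\begin{proof}
Let $C$ be a uniformly random orthogonal matrix, and divide the coordinates of $z$ into $O(n/k)$ blocks of size at most $k/2$. Let $A^a_{II'}$ be the $(I,I')$ block of $CQ_{c_a}C^T$. Every such block has norm at most one.

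Suppose that $I\neq I'$. By symmetry we may assume $a\notin I'$. For unit vectors $y\in\R^I$ and $y'\in\R^{I'}$,
\[
y^TA^a_{II'}y'=c_a^TQ(C^Ty,C^Ty').
\]
Given $c_a$ and $C^Ty$, this is a linear form of norm at most one in $C^Ty'$, which is uniform on the unit sphere of a subspace of dimension at least $n-2$. By the bound on spherical caps \cite{Ball}, its absolute value exceeds $\tau$ with probability at most $2e^{-(n-2)\tau^2/2}$. Taking $y$ and $y'$ in $1/4$-nets gives at most $n^39^k$ events in total, and $\|A^a_{II'}\|$ is at most twice the maximum over the nets. Since $k\geq\log n$, some $C$ satisfies $\|A^a_{II'}\|\lesssim\sqrt{k/n}$ for all $a$ and all $I\neq I'$.

Use the basis functions $z_I^TA^a_{II'}z_{I'}$, for which $m_i=c_a$, with envelopes $\pm\frac12\|A^a_{II'}\|(\|z_I\|^2+\|z_{I'}\|^2)$. On the box $[-r,r]^n$, the left sides of \eqref{eqn:up} and \eqref{eqn:low} have absolute value at most $\sigma r^2+\gamma$, where
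\[
\sigma=n+\max_a\sum_{I,I'}k\|A^a_{II'}\|\lesssim n+k\Big(\frac nk\Big)^2\sqrt{\frac kn}\lesssim\frac{n^{3/2}}{\sqrt k}.
\]
Choose $r=1/(2\sigma)$ and $\gamma=r/2$. Representing $h$ by the squares $z_j^2$ gives \eqref{eqn:ineq}, because $nr^2\leq1/16$.
\end{proof}

\subsection{Guaranteed Margin}
Use Lemma \ref{lemma:log} when $k<\log n$ and Lemma \ref{lemma:blocks} otherwise. This proves one half of \eqref{eqn:law}.

\begin{theorem}{(Guaranteed Margin)}\label{thm:attain}
For every $Q\in\mathcal{Q}_n$ and $1\leq k\leq n$, there is a representation with $|\mathcal{I}|\leq k$ and $p,q=O(n^3)$ that certifies a margin $\gamma\gtrsim\sqrt{k+\log n}/n^{3/2}$ at $u=0$. Its basis functions and envelopes are polynomials of degree at most two.
\end{theorem}

\begin{remark}{(Vertex Tracking)}
All envelopes in Theorem \ref{thm:attain} are sums of functions of one variable. Their extrema over a box can therefore be expressed without listing $2^k$ vertices, and the restriction has polynomial size for every $k$.
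\end{remark}

Solvability conditions for quadratic equations have also been derived from self-mapping balls of other norms \cite{DNT}. The guarantee for $k=1$ holds relative to every norm.

\begin{corollary}{(Symmetric Convex Self-mapping Sets)}\label{cor:norm}
Let $Q$ be any symmetric bilinear map, let $\mathcal{K}=-\mathcal{K}$ be a convex body, and let $\mathcal{W}$ be a compact set containing the origin. Suppose that $Q(x,x)+w\in\mathcal{K}$ for all $x\in\mathcal{K}$ and $w\in\mathcal{W}$. Then there are a representation with $|\mathcal{I}|=1$, a box with $\mathcal{P}\subseteq\mathcal{K}$, and $\gamma\gtrsim\sqrt{\log n}/n^{3/2}$ such that \eqref{eqn:up} and \eqref{eqn:low} hold at $u=0$, with the uncertainty terms replaced by the maximum and minimum of $c_j^Tw$ over $\gamma\mathcal{W}$.
\end{corollary}
\begin{proof}
The statement is invariant under a common linear change of $x$, $u$ and $w$, so we may place $\mathcal{K}$ as in (F2). Taking $x=0$ shows that $\mathcal{W}\subseteq\B$, and taking $w=0$ shows that $\|Q(x,x)\|\leq1$ on $\mathcal{K}$. By polarization, $\|Q(v,v')\|\leq2$ for $v,v'\in\mathcal{K}$. Since $\sum_j\mu_j=n$,
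\[
\|Q\|_F^2=\sum_{j,l}\mu_j\mu_l\|Q(v_j,v_l)\|^2\leq4n^2.
\]
This is the trace of the quadratic form $a\mapsto\|Q_a\|_F^2$. Every quadratic form is constant on some orthonormal basis, so after a rotation $\|Q_{e_a}\|_F\leq2\sqrt n$ for all $a$. Now apply Lemma \ref{lemma:log} and use $\B/\sqrt n\subseteq\mathcal{K}$.
\end{proof}

\section{Limit of Convex Restriction}\label{sec:limit}
In this section we show that Theorem \ref{thm:attain} cannot be improved under Condition \ref{cond:quadratic}. The closest earlier result concerns relaxations. Boland et al.\ \cite{Boland} proved that bounding a bilinear function on a cube term by term loses a factor $\Theta(\sqrt n)$ in the worst case, and their lower bound also uses random coefficients. There the domain and the terms are fixed in advance. Here both may depend on $Q$, and their number is unlimited, so a direct union bound is not available.

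We proceed in three steps. A certificate gives a decomposition of the tensor $Q$ that is controlled by a single norm. After a projection, this norm can be replaced by one from a family of size $\exp(O(n^2\log^3n))$. Finally, a random tensor has enough independent entries to defeat the whole family.

\subsection{Decomposition of the Tensor}
For a symmetric convex body $T\subset\R^n$ and $1\leq k\leq n$, let $\mathcal{V}_k(T)$ be the set of matrices of rank at most $k$ with any number of columns $\alpha_ja_j$, where $a_j\in T$ and $\sum_j\alpha_j^2\leq1$. Define
\[
\mathcal{H}_k(T)=\{VUV'^T\mid V,V'\in\mathcal{V}_k(T),\ \|U\|\leq1\},\qquad
\mathcal{T}_k(T)=\conv\big(T\otimes\mathcal{H}_k(T)\big).
\]
If a matrix $P$ maps $T$ into $\rho T'$, then $P\mathcal{H}_k(T)P^T\subseteq\rho^2\mathcal{H}_k(T')$.

\begin{lemma}\label{lemma:decomp}
Let $Q\in\mathcal{Q}_n$. Suppose that a representation satisfies Condition \ref{cond:quadratic}, and that \eqref{eqn:up} and \eqref{eqn:low} hold with $\gamma>0$ and $\mathcal{P}\subseteq\frac14\B$. Let $\min\{|\mathcal{I}|,n\}\leq k\leq n$. There are vectors $y_i$ such that the norm
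\[
\nu(c)=\sum_i|c^Ty_i|+\gamma\|J^{-T}c\|
\]
satisfies $\frac23\gamma\|c\|\leq\nu(c)\leq\frac14\|c\|$. Moreover, with $T_\nu=\{c\mid\nu(c)\leq1\}$,
\begin{equation}
Q=8\sum_iJy_i\otimes H_i\qquad\text{for some }H_i\in\mathcal{H}_k(T_\nu).
\label{eqn:decomp}
\end{equation}
\end{lemma}
\begin{proof}
Set $\omega_i=\overline g_i-\underline g_i$, $y_i=\omega_im_i/2$ and $\beta=(\overline z-\underline z)/2$. The inequalities \eqref{eqn:up} and \eqref{eqn:low} state that
\[
\sum_i[\underline g_i,\overline g_i]\,m_i+\gamma J^{-1}\B\subseteq\mathcal{P}.
\]
On the set on the left, $c^Tx$ ranges over an interval of length $2\nu(c)$. Hence $\nu(c_j)\leq\beta_j$ and $\nu(c)\leq\|c\|/4$. The lower bound on $\nu$ follows from $\|J\|\leq3/2$. In particular $\beta_j>0$ whenever $c_j\neq0$.

Let $\Sigma_i$ be half the Hessian of $\psi_i$ with respect to $z$ at the nominal point. We claim that
\begin{equation}
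|\zeta^T\Sigma_i\zeta|\leq\omega_i\qquad\text{whenever }-\beta\leq\zeta\leq\beta.
\label{eqn:curvature}
\end{equation}
Let $z^c$ be the center of the box, and suppress the fixed argument $u$. In case (i) of Condition \ref{cond:quadratic},
\[
\zeta^T\Sigma_i\zeta=\tfrac12\big(g_i(z^c+\zeta)+g_i(z^c-\zeta)\big)-g_i(z^c),
\]
and all three values of $g_i$ lie in $[\underline g_i,\overline g_i]$. In case (ii), let $\Sigma^u\succeq0$ and $\Sigma^\ell\preceq0$ be half the Hessians of the envelopes with respect to $z$. The envelopes touch $g_i$ at the nominal point, so $\Sigma^\ell\preceq\Sigma_i\preceq\Sigma^u$. Averaging each envelope over $z^c\pm\zeta$ gives
\[
\overline g_i\geq g_i^u(z^c)+\zeta^T\Sigma^u\zeta,\qquad\underline g_i\leq g_i^\ell(z^c)+\zeta^T\Sigma^\ell\zeta.
\]
Thus $\omega_i\geq\zeta^T(\Sigma^u-\Sigma^\ell)\zeta\geq|\zeta^T\Sigma_i\zeta|$, which proves \eqref{eqn:curvature}.

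By polarization, the bilinear form of $\diag(\beta)\Sigma_i\diag(\beta)$ is bounded by $2\omega_i$ on the unit cube. This matrix is supported on $\mathcal{I}_i\times\mathcal{I}_i$. Applying (F1) gives $C^T\Sigma_iC=4\omega_iH_i$ with $H_i=VUV'^T$. The columns of $V$ and $V'$ are $\alpha_jc_j/\beta_j$ and $\alpha_j'c_j/\beta_j$, for $j\in\mathcal{I}_i$ with $c_j\neq0$. Since $c_j/\beta_j\in T_\nu$, we have $H_i\in\mathcal{H}_k(T_\nu)$. Differentiating \eqref{eqn:rep} twice in $x$ gives $Q=\sum_iJm_i\otimes C^T\Sigma_iC$, which is \eqref{eqn:decomp}.
\end{proof}

\subsection{Reduction to a Finite Family}
A \emph{simple body of level} $s\in\{1,\ldots,n\}$ is a set $T=\B\cap s\mathcal{A}$, where $\mathcal{A}$ is the symmetric convex hull of $e_1,\ldots,e_n$ and at most $n\log^2n$ further points of $\B\cap n^{-1}\mathbf{Z}^n$. There are $\exp(O(n^2\log^3n))$ choices of $(s,\mathcal{A})$, and (G1) gives $\gw(T)\lesssim s\sqrt{\log n}$.

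The next lemma contains the main trade-off. A larger level $s$ leaves more freedom for the matrices $H_i$, but it reduces the total size of the vectors $y_i$ by the same factor. The proof uses the positions of John and Lewis together. These tools also appear in recent work on other questions about zonotopes \cite{ERRS,Reis}.

\begin{lemma}\label{lemma:simple}
In the setting of Lemma \ref{lemma:decomp}, suppose that $\gamma\geq n^{-3/2}$. There are an integer $d\geq n^{0.7}$, orthogonal projections $P_1$ and $P_2$ of rank $d$, a number $r\gtrsim\gamma(n/d)^6$, and a simple body $T$ of some level $s$ such that
\begin{equation}
P_2T_\nu\subseteq\frac1rT,\qquad\sum_i\|P_1Jy_i\|_T\lesssim\frac{nr}s.
\label{eqn:simple}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Choice of $r$ and $d$.} Let $R^{-1}\B$ be the ellipsoid of least volume containing $T_\nu$, where $R$ is positive definite with eigenvalues $r_1\geq\cdots\geq r_n$. Then $\|Rc\|\leq\nu(c)$, so $r_1\leq1/4$. Since $T_\nu\subseteq\frac3{2\gamma}\B$, we also have $\prod_ir_i\geq(2\gamma/3)^n$.

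Let $\delta$ be an index that maximizes $i^6r_i$, and set $r=r_\delta$. Then $r_i\leq r(\delta/i)^6$ for all $i$. Multiplying these inequalities and using $n!\geq(n/e)^n$ gives
\[
\tfrac23\gamma\leq r\,(e\delta/n)^6.
\]
In particular $\delta\gtrsim n\gamma^{1/6}\geq n^{3/4}$. The integer $d=\lfloor\delta/4\rfloor$ therefore satisfies
\[
d\geq n^{0.7},\qquad r\gtrsim\gamma(n/d)^6,\qquad r_{3d}\geq r,\qquad r_{d+1}\leq4^6r.
\]

\emph{Choice of the projections.} A Euclidean norm is an average of absolute values of linear forms, so (F4) applies to $\nu$. Let $t_1\geq\cdots\geq t_n$ be the eigenvalues of the resulting matrix $S$, and set $t=t_{n-2d}$. Counting dimensions shows that there are $d$-dimensional subspaces $E$ and $F$ such that
\begin{itemize}
\item $E$ lies in the span of the first $3d$ eigenvectors of $R$ and in the span of the first $n-2d$ eigenvectors of $S$, and
\item $F$ lies in the span of the last $n-d$ eigenvectors of $R$ and in the span of the last $2d$ eigenvectors of $S$.
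\end{itemize}
Let $P_2$, $P_F$ and $P_1$ be the orthogonal projections onto $E$, $F$ and $J^{-T}F$. Then $P_1J=P_1JP_F$, and hence
\begin{equation}
\|P_2R^{-1}\|\leq\frac1r,\qquad\|P_2S^{-1}\|\leq\frac1t,\qquad\|P_1JR\|\leq4^7r,\qquad\|P_1JS\|\leq\frac32t.
\label{eqn:four}
\end{equation}

\emph{Choice of $\mathcal{A}$.} Apply (F2) and (F3) to $RT_\nu$. This gives at most $4n$ unit vectors $v_j$ with $\nu(R^{-1}v_j)\leq1$, and weights for which $X=\sum_j\mu_jv_jv_j^T$ satisfies $I\preceq X\preceq9I$. Taking traces shows that $\sum_j\mu_j\leq9n$ and, in (F4), that $\sum_l\lambda_l=n$. For all $y$ and $c$,
\begin{equation}
y=\sum_j\mu_j(v_j^TR^{-1}y)\,RX^{-1}v_j,\qquad c=\sum_l(c^Tb_l)\,S^{-1}v_l'.
\label{eqn:expansions}
\end{equation}
By \eqref{eqn:four}, the $O(n\log n)$ vectors $P_1JRX^{-1}v_j/(4^7r)$ and $tP_2S^{-1}v_l'$ lie in $\B$. Round their coordinates toward zero to multiples of $1/n$, and let $\mathcal{A}$ be the symmetric convex hull of the rounded vectors and $e_1,\ldots,e_n$. Each rounding error has $\ell_1$ norm at most one, so the original vectors lie in $2\mathcal{A}$.

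\emph{Estimates.} The inclusion $T_\nu\subseteq R^{-1}\B$ and the second expansion in \eqref{eqn:expansions} give
\begin{equation}
P_2T_\nu\subseteq\frac1r\B\cap\frac2t\mathcal{A}.
\label{eqn:input}
\end{equation}
Since $\sum_i|v_j^TR^{-1}y_i|\leq\nu(R^{-1}v_j)\leq1$, the first expansion gives
\begin{equation}
\sum_i\|P_1Jy_i\|_{\mathcal{A}}\lesssim r\sum_j\mu_j\lesssim nr.
\label{eqn:outA}
\end{equation}
Averaging the inequality $\sum_i|c^Ty_i|\leq2\sum_l|c^Tb_l|$ over $c=J^TP_1\xi$, with $\xi$ standard Gaussian, gives
\begin{equation}
\sum_i\|P_1Jy_i\|\leq2\sum_l\lambda_l\|P_1JSv_l'\|\leq3nt.
\label{eqn:outB}
\end{equation}

Set $s=\min\{n,\lceil2r/t\rceil\}$ and $T=\B\cap s\mathcal{A}$. The first claim in \eqref{eqn:simple} follows from \eqref{eqn:input}, noting that $T=\B$ when $s=n$. If $s=1$, then $T=\mathcal{A}$ and the second claim is \eqref{eqn:outA}. If $s\geq2$, then $t\leq4r/s$, and the second claim follows from \eqref{eqn:outA}, \eqref{eqn:outB} and $\|y\|_T\leq\|y\|+\|y\|_{\mathcal{A}}/s$.
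\end{proof}

\subsection{Width of the Decomposable Tensors}
The following estimate explains why $k$ and $\log n$ are added in \eqref{eqn:law}.

\begin{lemma}\label{lemma:width}
If $T\subseteq\B$ is a symmetric convex body and $1\leq k\leq n$, then $\gw(\mathcal{T}_k(T))\lesssim\gw(T)+\sqrt k$.
\end{lemma}
\begin{proof}
Every $H\in\mathcal{H}_k(T)$ has $\|H\|_F\leq1$. By (G3), it suffices to bound $\gw(\mathcal{H}_k(T))$.

For each $H$, fix a factorization $H=VUV'^T$. Choose $O,O'\in\R^{n\times k}$ with orthonormal columns whose ranges contain the ranges of $V$ and $V'$, respectively. Put
\[
X=HO',\qquad X'=H^TO,\qquad Y=O^THO'.
\]
Then $H=XO'^T=OX'^T$, $X=OY$ and $X'^T=YO'^T$. If tildes mark the same objects for a second matrix, it follows that
\[
H-\tilde H=(X-\tilde X)O'^T+\tilde O(\tilde Y-Y)O'^T+\tilde O(X'-\tilde X')^T.
\]
Hence $\|H-\tilde H\|_F\leq\|X-\tilde X\|_F+\|Y-\tilde Y\|_F+\|X'-\tilde X'\|_F$. By (G2), $\gw(\mathcal{H}_k(T))$ is at most $\sqrt3$ times the sum of the widths of the three sets of matrices $X$, $X'$ and $Y$.

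Let $\alpha_ja_j$ be the columns of $V$, and let $\eta_j^T$ be the rows of $UV'^TO'$. Then $X=\sum_j\alpha_ja_j\eta_j^T$ and
\[
\sum_j|\alpha_j|\|\eta_j\|\leq\|UV'^TO'\|_F\leq1.
\]
Thus $X\in\conv(T\otimes\B^k)$. The same holds for $X'$, and $Y=O^TX\in\conv(\B^k\otimes\B^k)$. By (G3), each of the three widths is $O(\gw(T)+\sqrt k)$.
\end{proof}

\subsection{Random Quadratic Equations}
Let $G$ be a standard Gaussian element of the space of $n\times n\times n$ tensors that are symmetric in the last two indices. It is an orthogonal projection of a standard Gaussian tensor. Jensen's inequality therefore gives $\mathbf{E}\sup_{Y\in\mathcal{S}}\langle G,Y\rangle\leq\gw(\mathcal{S})$ for every bounded set $\mathcal{S}$ of tensors.

\begin{lemma}\label{lemma:random}
There is an absolute constant $\kappa\geq1$ such that the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}[(i)]
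\item $G/(\kappa\sqrt n)\in\mathcal{Q}_n$.
\item $\|G_a\|_F\geq n/2$ and $|\tr G_a|\leq2n$ for all unit vectors $a$.
\item For all $1\leq k\leq n$, all orthogonal projections $P_1,P_2$ of equal rank $d\geq n^{0.7}$, all simple bodies $T$ of level $s$, and all $\lambda>0$,
\[
(P_1\otimes P_2\otimes P_2)G\in\lambda\mathcal{T}_k(T)\quad\text{implies}\quad\lambda\gtrsim\frac{d^3}{s\sqrt{k+\log n}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By (G3), $\gw(\B\otimes\B\otimes\B)\lesssim\sqrt n$, and (i) follows from (G4). The map $a\mapsto G_a$ is a standard Gaussian matrix of size $n(n+1)/2$ by $n$. Its least singular value is at least $n/\sqrt2-2\sqrt n$ with probability at least $1-e^{-n/2}$ \cite{DS}. The vector $(\tr G_{e_a})_{a=1}^n$ is Gaussian with covariance $nI$, so its norm is at most $2n$ with probability tending to one. This proves (ii).

For (iii), write $\Pi=P_1\otimes P_2\otimes P_2$ and $\rho=d^{3/2}/3$. For fixed projections, $\|\Pi G\|_F^2$ is chi-squared with $d^2(d+1)/2$ degrees of freedom. It is less than $d^3/4$ with probability at most $e^{-d^3/32}$. The projections of rank $d$ have an $n^{-2}$-net in the spectral norm with at most $(3n^2)^{n^2}$ points. Moving $P_1$ and $P_2$ to the net changes $\Pi G$ by at most $3n^{-2}\|G\|_F$, and $\|G\|_F\leq2n^{3/2}$ with probability tending to one. Since $d^3\geq n^{2.1}$, a union bound shows that, with probability tending to one,
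\begin{equation}
\|\Pi G\|_F\geq\rho\qquad\text{for all }d,\ P_1\text{ and }P_2.
\label{eqn:large}
\end{equation}

Next fix $d$, $k$, $s$ and $T$. Set $\lambda_0=\rho^2/(2\gw(\mathcal{T}_k(T)))$ and
\[
\Phi(G)=\sup\{\langle G,Y\rangle\mid Y\in\lambda_0\mathcal{T}_k(T),\ \|Y\|_F\leq\rho\}.
\]
This function is $\rho$-Lipschitz and has mean at most $\rho^2/2$. By (G4), $\Phi(G)\geq\rho^2$ has probability at most $e^{-d^3/72}$. There are $\exp(O(n^2\log^3n))$ choices of $(d,k,s,T)$, so with probability tending to one $\Phi(G)<\rho^2$ for all of them.

On these events, suppose that $\Pi G\in\lambda\mathcal{T}_k(T)$ with $\lambda\leq\lambda_0$. The set $\mathcal{T}_k(T)$ is convex and contains zero. By \eqref{eqn:large}, the tensor $Y=\rho\,\Pi G/\|\Pi G\|_F$ is then admissible in the definition of $\Phi$. It gives $\langle G,Y\rangle=\rho\|\Pi G\|_F\geq\rho^2$, a contradiction. Hence $\lambda>\lambda_0$. Lemma \ref{lemma:width} gives $\gw(\mathcal{T}_k(T))\lesssim s\sqrt{k+\log n}$, which proves (iii).
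\end{proof}

\subsection{Worst-Case Margin and its Consequences}
Fix any $G$ with the properties in Lemma \ref{lemma:random}, and let $Q^\star=G/(\kappa\sqrt n)\in\mathcal{Q}_n$.

\begin{theorem}{(Limit of Convex Restriction)}\label{thm:limit}
Let $Q=Q^\star$. Consider any representation as in Section \ref{subsec:rep} that satisfies Condition \ref{cond:quadratic}, with any $p$, $q$ and feasible nominal point. If it certifies margin $\gamma$ at some $u$, then
\begin{equation}
\gamma\lesssim\frac{\sqrt{\min\{|\mathcal{I}|,n\}+\log n}}{n^{3/2}}.
\label{eqn:limit}
\end{equation}
The same holds if \eqref{eqn:ineq} is replaced by the weaker requirement $\mathcal{P}\subseteq\frac14\B$.
\end{theorem}
\begin{proof}
We may assume $\gamma\geq n^{-3/2}$. Let $k=\min\{|\mathcal{I}|,n\}$, and apply Lemmas \ref{lemma:decomp} and \ref{lemma:simple}. Since $P_2H_iP_2\in r^{-2}\mathcal{H}_k(T)$,
\[
(P_1\otimes P_2\otimes P_2)G=8\kappa\sqrt n\sum_iP_1Jy_i\otimes P_2H_iP_2\in\lambda\mathcal{T}_k(T),\qquad
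\lambda\lesssim\sqrt n\cdot\frac{nr}s\cdot\frac1{r^2}.
\]
Compare this with Lemma \ref{lemma:random} (iii). The level $s$ cancels, and $r\lesssim n^{3/2}\sqrt{k+\log n}/d^3$. Therefore
\[
\gamma\lesssim r\Big(\frac dn\Big)^6\lesssim\Big(\frac dn\Big)^3\frac{\sqrt{k+\log n}}{n^{3/2}}\leq\frac{\sqrt{k+\log n}}{n^{3/2}}.\qedhere
\]
\end{proof}

Theorems \ref{thm:attain} and \ref{thm:limit} together prove \eqref{eqn:law}. Taking $\mathcal{K}=\frac14\B$ and $\mathcal{W}=\frac3{16}\B$ shows that the factor in Corollary \ref{cor:norm} is also optimal under Condition \ref{cond:quadratic}. Since Theorem \ref{thm:limit} covers every nominal point, updating that point does not recover the loss.

\begin{corollary}{(Infeasibility of the Subproblems)}
Let $Q=Q^\star$, and let $\gamma\leq3/16$ exceed the bound \eqref{eqn:limit} for degree of sparsity $k$. Every $u$ with $\|u\|\leq3/16-\gamma$ has margin $\gamma$. However, the subproblem of sequential convex restriction \cite[Algorithm 1]{LTS} with the constraints \eqref{eqn:cvxrs} is infeasible at every feasible nominal point, for every representation that satisfies Condition \ref{cond:quadratic} and $|\mathcal{I}|\leq k$.
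\end{corollary}

\section{Limit of Self-mapping Polytopes}\label{sec:polytope}
Several refinements fall outside Theorem \ref{thm:limit}. One could optimize $\Lambda$, a possibility raised in \cite{LTS}, use more general basis functions and envelopes, or check the self-mapping property by global optimization. Each of these still produces a polytope with at most $2q$ facets that is mapped into itself by $x\mapsto x-Df(x,u,w)$, where $D=(M\Lambda C)^{-1}$. This section bounds every certificate of that kind.

It is classical that a polytope with $N$ facets approximates a ball no better than within a factor of order $\sqrt{n/\log N}$ \cite{Ball}. On $Q^\star$ the margin loses the square of this factor.

\begin{theorem}{(Limit of Self-mapping Polytopes)}\label{thm:polytope}
Let $Q=Q^\star$, $u\in\R^n$ and $\gamma>0$, and let $D$ be an invertible matrix. Let $\mathcal{P}\subseteq\frac14\B$ be a nonempty polytope with $N$ facets. If $x-Df(x,u,w)\in\mathcal{P}$ for all $x\in\mathcal{P}$ and $\|w\|\leq\gamma$, then $\gamma\lesssim(\log N)/n$.
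\end{theorem}
\begin{proof}
By Brouwer's theorem, $f(x^*,u,0)=0$ for some $x^*\in\mathcal{P}$. This point is interior, because $x^*+Dw\in\mathcal{P}$ for $\|w\|\leq\gamma$. We have $f(x^*+y,u,0)=J_*y-Q(y,y)$ with $\|J_*\|\leq3/2$. The cones over the facets of $\mathcal{P}-x^*$ cover $\R^n$, so one of them, say $\mathcal{C}$, has standard Gaussian measure at least $1/N$.

Let $c$ be the outer normal of the corresponding facet. On this facet of $\mathcal{P}$, the self-mapping property gives $c^TDf(x,u,w)\geq0$. Set $a=D^Tc/\|D^Tc\|$ and $v=J_*^Ta$, and take $w=\gamma a$. Then
\[
v^Ty-y^TQ_ay\geq\gamma
\]
on the facet of $\mathcal{P}-x^*$. Since $\|y\|\leq1/2$ there, $\gamma\leq1$. The inequality of arithmetic and geometric means also gives
\begin{equation}
4\gamma\,y^TQ_ay\leq(v^Ty)^2.
\label{eqn:cone}
\end{equation}
Both sides are homogeneous of degree two, so \eqref{eqn:cone} holds on all of $\mathcal{C}$.

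Let $\varepsilon=1/(30\kappa^2)$. By $\|Q_a\|\leq1$ and Lemma \ref{lemma:random} (ii), the positive eigenvalues of $Q_a$ sum to at least $\frac12(\|Q_a\|_F^2-|\tr Q_a|)\geq3\varepsilon n$. Thus at least $2\varepsilon n$ eigenvalues are at least $\varepsilon$. There is therefore a subspace $E\perp v$ of dimension at least $\varepsilon n$ on which $y^TQ_ay\geq\varepsilon\|y\|^2$. For $y=y_1+y_2$ with $y_1\in E$ and $y_2\perp E$,
\[
y^TQ_ay\geq\frac\varepsilon2\|y_1\|^2-\Big(1+\frac2\varepsilon\Big)\|y_2\|^2,\qquad(v^Ty)^2\leq\frac94\|y_2\|^2.
\]
Together with \eqref{eqn:cone} and $\gamma\leq1$, this shows that $\|y_2\|^2\geq\varepsilon'\gamma\|y_1\|^2$ on $\mathcal{C}$, for an absolute constant $\varepsilon'>0$.

For fixed $y_1$, the slice $\{y_2\perp E\mid y_1+y_2\in\mathcal{C}\}$ is convex. It therefore lies in a half-space at distance at least $\sqrt{\varepsilon'\gamma}\,\|y_1\|$ from the origin, unless $y_1=0$. Its Gaussian measure is at most $\exp(-\varepsilon'\gamma\|y_1\|^2/2)$. Integrating over $y_1$ gives
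\[
\frac1N\leq(1+\varepsilon'\gamma)^{-\varepsilon n/2},
\]
and hence $\log N\gtrsim\gamma n$.
\end{proof}

In particular, certifying a constant fraction of the margin $3/16$ in this way requires $e^{\Omega(n)}$ facets.

\begin{remark}{(Tightness of the Facet Bound)}
Theorem \ref{thm:polytope} is tight for $n^2\leq N\leq2^n$. Let $\ell=\lfloor\frac12\log_5N\rfloor$, and take blocks and nets $\mathcal{N}_I$ for this $\ell$ as in the proof of Lemma \ref{lemma:squares}. The inequalities $v^Tx\leq2\gamma$, over all net points $v$, define a polytope with at most $n5^\ell\leq N$ facets. It contains $2\gamma\B$, and its points satisfy $\|x\|^2\leq32\gamma^2n/\ell$. For $\gamma=\ell/(32n)$ this bound equals $\gamma$. The polytope then lies in $\frac14\B$ and is self-mapping with $D=I$ and $u=0$, for every $Q\in\mathcal{Q}_n$.
\end{remark}

\begin{remark}{(Comparison with a Ball)}
These limits are not explained by the difficulty of verifying that $Q\in\mathcal{Q}_n$. The $n\times n^2$ coefficient matrix of any $Q\in\mathcal{Q}_n$ has spectral norm at most $\sqrt n$. One singular value computation therefore verifies $\|Q(x,x)\|\leq\sqrt n\|x\|^2$, and the ball of radius $1/(2\sqrt n)$ certifies the margin $1/(4\sqrt n)$. On $Q^\star$, a polytope as in Theorem \ref{thm:polytope} needs $e^{\Omega(\sqrt n)}$ facets to match this.
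\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
We have shown that, with the Jacobian fixed point form and under Condition \ref{cond:quadratic}, the worst-case margin of convex restriction on $\mathcal{Q}_n$ is $\Theta(\sqrt{k+\log n}/n^{3/2})$ for degree of sparsity $k\leq n$. Without these two assumptions we have only the bound $O(\log N/n)$. We do not know whether sparse representations with other basis functions or another $\Lambda$ can close the gap between the two.

Both limits concern polytopes in the original implicit variables, and they do not cover reformulations that add variables and equations. They are asymptotic, with constants that we have not optimized, and the system $Q^\star$ has dense coefficients. They are therefore consistent with the good performance reported for power networks in \cite{Lee2018}. They show that a guarantee of such performance in high dimension must use more about the equations than Euclidean bounds on the Jacobian and the curvature.

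\end{document}
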